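# Covariance Matching in Total Variation for Normal-Copula Dependence when Counts Are Large

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal-copula (NORTA) vector with discrete marginals is usually fitted by matching correlations. We ask when a good match implies a good fit of the whole distribution, uniformly in the size of the counts and in the latent correlation matrix, which may be singular.

For log-concave marginals on the integers we give a characterization. A small relative error in the covariance matrix forces a small total-variation error if and only if the marginals stay within a bounded Wasserstein distance of normal distributions, measured in counts.

A pointwise version of this condition holds for Poisson, binomial and negative binomial marginals whose variances are bounded below and whose variance-to-mean ratios are bounded above. Under it, a relative error $\delta$ in dimension $d$ gives a total-variation error $O(d^2\min\{\kappa\delta,\sqrt\delta\})$, where $\kappa$ is the ratio of the largest to the smallest standard deviation. The dependence on $\delta$ and $\kappa$ is sharp, and a matching method based on one semidefinite program attains the bound.

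As a consequence, a normal-copula vector with Poisson marginals, unknown means and an arbitrary unknown correlation matrix can be fitted within total variation $\epsilon$ from a number of observations polynomial in $d$ and $1/\epsilon$ alone. No method that uses only the sample rank correlations has such a guarantee, even when the marginals are known.

**Key Words:** Statistics; distribution; estimation; correlation; copula; total variation; simulation.

## 1 Introduction

This paper studies how accurately correlation matching recovers a discrete multivariate distribution. Let $F_1,\dots,F_d$ be distribution functions on the integers and let $R$ be a correlation matrix. The normal-copula, or NORTA, model is

$$Z\sim N(0,R),\qquad X_i=F_i^{-1}(\Phi(Z_i)),\quad i=1,\dots,d, \tag{1}$$

where $\Phi$ is the standard normal distribution function. Write $P_R$ for the law of $X$ and $C(R)$ for its covariance matrix. With Poisson marginals, this is a widely used model for dependent counts (Inouye et al., 2017).

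The usual way to select $R$ is to match the rank or linear correlations of $X$ to estimated values. Avramidis, Channouf and L'Ecuyer (2006) developed efficient methods for the resulting scalar equations. The user of a simulation model, however, needs more than correlations: the probability of every event should be nearly right. This asks for a small total-variation distance $d_{\rm TV}(P_R,P_{\hat R})$ between the true and fitted laws.

For a normal vector, a small *relative* error in the covariance matrix is enough (Devroye et al., 2018). The sample size needed for a good fit then depends neither on the variances nor on the condition number. For discrete marginals, the classical tool is the normal comparison inequality (Piterbarg, 1996, Section 1). Combined with the derivative formula of Avramidis et al. (2006, eq. (21)), it gives

$$d_{\rm TV}(P_R,P_{R'})\le\sum_{i\ne j}|C(R)_{ij}-C(R')_{ij}|. \tag{2}$$

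This requires small *absolute* errors. If the standard deviations are of order $\sigma$, the sample size must grow like $\sigma^4$ before (2) is informative.

One might expect large counts to be the easy case, because they are nearly continuous. But when $R$ is nearly singular, $X$ concentrates on a layer only a few counts thick, and the fit must locate that layer to a fraction of a count. Moreover, $R$ itself cannot always be estimated well: the derivative of a covariance with respect to the latent correlation may tend to zero or to infinity at $\pm1$ (Avramidis et al., 2006, Proposition 3).

Past work has mostly measured error in other ways. Cario and Nelson (1996), Chen (2001) and Avramidis (2014) study the matching equations. Ghosh and Henderson (2003) repair an indefinite solution by semidefinite programming and assess the resulting correlation error. Fan et al. (2017) and Dirksen et al. (2022) bound errors in the latent matrix for binary or mixed data.

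In total variation, Wu et al. (2019) learn rectified normal vectors with a sample size that depends on the condition number. Fotakis et al. (2021) estimate a normal mean from coarse observations when the covariance is known. Sample sizes independent of the size of the counts are known for sums of independent categorical vectors (Daskalakis et al., 2016; Diakonikolas et al., 2016). We borrow from that literature the idea of measuring error relative to $C+I$. We know of no earlier guarantee for normal-copula counts that is independent of both their size and the conditioning of $R$.

Our main contributions are the following.

1. **A comparison theorem.** Suppose each marginal is within a bounded number of counts of a normal variable, in the sense of Condition 1. Then relative covariance error controls total variation for all correlation matrices (Theorem 1). The modulus is sharp.
2. **A characterization.** For log-concave marginals, uniform control of this kind holds exactly when the mean-square distance to a normal variable is bounded (Theorem 2).
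3. **A fitting method.** Under Condition 1, one semidefinite program attains the bound (Theorem 3). For Poisson marginals the means may be unknown (Theorem 4).
4. **A limitation of rank correlation.** For this purpose, rank correlations cannot replace covariances (Section 4).

Section 2 proves the comparison theorem and the characterization. Section 3 gives the solution methods, and Section 4 contains the examples that establish sharpness and the limitation of ranks.

## 2 Mathematical properties

### 2.1 Background

All marginals are nondegenerate and integer-valued, with mean $\mu_i$ and finite variance $\sigma_i^2$. Write $\phi$ for the standard normal density, $\bar\Phi=1-\Phi$, and $\phi_\rho$ for the standard bivariate normal density with correlation $\rho$. The letter $c$ denotes positive absolute constants, which may change from line to line.

For symmetric matrices, $\pm A\preceq B$ means $-B\preceq A\preceq B$ in the semidefinite order. We write $\|A\|_1$ for the sum of the absolute entries, $\|A\|_*$ for the nuclear norm, and $u_i$ for the $i$th unit vector.

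Put

$$h_i(z)=F_i^{-1}(\Phi(z))-\mu_i,\qquad z_{i,k}=\Phi^{-1}(F_i(k)).$$

Then $X_i>k$ exactly when $Z_i>z_{i,k}$. Sums over $k$ run over the integers for which $z_{i,k}$ is finite. Define the slope and the residual by

$$a_i=\mathbb E[Z_ih_i(Z_i)]=\sum_k\phi(z_{i,k}),\qquad e_i(z)=h_i(z)-a_iz.$$

Norms of functions refer to the standard normal measure, so $\sigma_i^2=a_i^2+\|e_i\|_2^2$. Integration by parts and the Cauchy–Schwarz inequality give, for every $b>1/4$,

$$\sum_k e^{-bz_{i,k}^2}=2b\int zh_i(z)e^{-bz^2}dz\le c_b\,\sigma_i. \tag{3}$$

Let $g_{ij}(\rho)$ be the covariance of $X_i$ and $X_j$ when $R_{ij}=\rho$. Hoeffding's covariance identity and Plackett's (1954) identity give the formula of Avramidis et al. (2006),

$$g_{ij}'(\rho)=\sum_{k,l}\phi_\rho(z_{i,k},z_{j,l})>0,\qquad |\rho|<1. \tag{4}$$

The series converges locally uniformly by (3), because $\phi_\rho(x,y)\le(1-\rho^2)^{-1/2}\exp\{-(x^2+y^2)/(2+2|\rho|)\}$.

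Let $\alpha_{i,l}$ be the coefficients of $h_i$ in the orthonormal Hermite basis. Mehler's formula gives

$$g_{ij}(\rho)=a_ia_j\rho+\gamma_{ij}(\rho),\qquad \gamma_{ij}(\rho)=\sum_{l\ge2}\alpha_{i,l}\alpha_{j,l}\rho^l. \tag{5}$$

In matrix form, $C(R)=\Lambda R\Lambda+G(R)$. Here $\Lambda={\rm diag}(a_i)$, and $G(R)\succeq0$ is the covariance matrix of the residuals $e_i(Z_i)$.

We need two more elementary bounds. If $Z_i,Z_i'$ are jointly standard normal with correlation $\rho$, then

$$\mathbb E|h_i(Z_i)-h_i(Z_i')|=2\sum_k\int_\rho^1\phi_t(z_{i,k},z_{i,k})\,dt\le a_i\arccos\rho. \tag{6}$$

Since $\min\{\Phi,\bar\Phi\}\le2\phi$, we also have

$$\mathbb E|X_i-{\rm median}(X_i)|\le2a_i. \tag{7}$$

### 2.2 Bounds on derivatives

Let $\omega(z)=e^{z^2/10}$ and $K\ge2$.

**Condition 1** For every $i$, we have $a_i\ge1/K$ and $|e_i(z)|\le K\omega(z)$ for all $z$.

The condition puts no upper bound on the variances. We write $x\lesssim y$ for $x\le K^cy$, with $c$ an absolute constant. Under Condition 1, $\|e_i\|_4\lesssim1$, $|\gamma_{ij}|\lesssim1$ and $a_i\le\sigma_i\lesssim a_i$.

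**Proposition 1** *Assume Condition 1 and let $a=\min\{a_i,a_j\}$.*

*(a) For $|\rho|<1$,*

$$|\gamma_{ij}'(\rho)|\lesssim\min\Big\{\frac1{1-|\rho|},\ \frac a{\sqrt{1-|\rho|}}\Big\}.$$

*(b) Let $\rho_0,\rho_1\in(-1,1)$, $\rho_t=(1-t)\rho_0+t\rho_1$ and $\lambda=1-|\rho_{1/2}|$. Then*

$$\Big|\int_0^1\gamma_{ij}'(\rho_t)\,dt\Big|\lesssim\min\Big\{\frac1\lambda,\ \frac a{\sqrt\lambda}\Big\}.$$

*In each part, the first bound requires only $\|e_i\|_2,\|e_j\|_2\lesssim1$.*

*Proof.* The first bound in (a) follows from (5), the Cauchy–Schwarz inequality and $l|\rho|^{l-1}\le(1-|\rho|)^{-1}$.

For the second, put $s=\sqrt{1-\rho^2}$ and let $W$ be standard normal. Subtracting $a_ia_j$ from (4) and integrating by parts gives

$$\gamma_{ij}'(\rho)=\sum_k\int\phi_\rho(z_{i,k},y)\,de_j(y)=\frac1s\sum_k\phi(z_{i,k})\,\mathbb E[We_j(\rho z_{i,k}+sW)].$$

Since $\omega(\rho z+sw)\le\omega(z)\omega(w)$, (3) bounds this in absolute value by $cK\sigma_i/s\lesssim a_i/s$. The same argument applies with $i$ and $j$ exchanged.

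For (b), concavity gives $1-|\rho_t|\ge2\lambda\min\{t,1-t\}$, so the second bound follows by integration. If $|\rho_1-\rho_0|\le\lambda$, then $1-|\rho_t|\ge\lambda/2$ for all $t$, which gives the first bound. Otherwise the integral is a difference quotient of the bounded function $\gamma_{ij}$ over an interval longer than $\lambda$. □

We next differentiate the joint law. Let $f:\mathbb Z^d\to[0,1]$ have finite support, and let $\Gamma$ be a nonsingular correlation matrix. Let $U(y)$ be the expectation of $f(X)$ when the latent vector in (1) has law $N(y,\Gamma)$. Put $\Psi=\nabla^2U(0)$.

**Proposition 2** *For all $i$ and all $j\ne i$,*

$$|\Psi_{ij}|\le2g_{ij}'(\Gamma_{ij}),\qquad \|\Gamma^{1/2}\Psi\Gamma^{1/2}\|_*\le d,\qquad |\Gamma^{1/2}\Psi u_i|\le c\,\sigma_i.$$

*Proof.* As a function of $Z$, $f(X)$ is a finite combination of indicators of boxes. Its mixed derivative in $z_i,z_j$ is carried by the sets $\{z_i=z_{i,k},\ z_j=z_{j,l}\}$. The weights are second differences of $f$, which are at most 2 in absolute value. The first bound follows from (4).

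Next let $\xi=\Gamma^{-1/2}Z$. For a unit vector $x$,

$$x^{\mathsf T}\Gamma^{1/2}\Psi\Gamma^{1/2}x=\mathbb E[f(X)((x\cdot\xi)^2-1)]\in[-1,1].$$

This gives the second bound.

Finally, let $D_{i,k}f$ be the change in $f(X)$ when its $i$th argument goes from $k$ to $k+1$. Then

$$\partial_iU(0)=\sum_k\phi(z_{i,k})\,\mathbb E[D_{i,k}f\mid Z_i=z_{i,k}]. \tag{8}$$

Each term is an integral of the normal density over a hyperplane. Differentiating that density with respect to its mean gives

$$\Gamma^{1/2}\Psi u_i=\sum_k\phi(z_{i,k})\,\mathbb E[\xi\,D_{i,k}f\mid Z_i=z_{i,k}].$$

Given $Z_i=z$, the variable $x\cdot\xi$ has variance at most 1 and mean at most $|z|$ in absolute value. The norm of the sum is therefore at most $\sum_k\phi(z_{i,k})(1+|z_{i,k}|)$, and (3) applies. □

### 2.3 From covariances to total variation

Let $\kappa=\max_i\sigma_i/\min_i\sigma_i$. The next theorem allows both a relative and an absolute error, because Section 3 needs both.

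**Theorem 1** *Assume Condition 1. Let $R,R'$ be any correlation matrices, and put $C=C(R)$. Suppose that*

$$C(R')-C=A+N,\qquad \pm A\preceq\delta(C+I),$$

*where $N$ is symmetric with zero diagonal. Then*

$$d_{\rm TV}(P_R,P_{R'})\lesssim\|N\|_1+d^2\min\{\kappa\delta,\sqrt\delta\}.$$

The idea is to write the change in the probability of an event as a linear combination of changes in covariances. The variances do not change, so the diagonal coefficients are free. We choose them so that the coefficient matrix nearly annihilates the directions of large variance.

*Proof.* We may assume that $\delta\le1/4$ and $\|N\|_1\le1/4$. Note that $A$ has zero diagonal.

**Step 1: smoothing.** Fix $0<\tau\le1/2$ and put

$$\theta_i=\frac{\tau}{Ka_i},\qquad b_i=\sqrt{1-\theta_i^2},\qquad B={\rm diag}(b_i).$$

Define $R_t=(1-t)R+tR'$ and $\Gamma_t=BR_tB+I-B^2$. Each $\Gamma_t$ is a nonsingular correlation matrix. It results from replacing $Z_i$ by $b_iZ_i+\theta_iW_i$, with independent standard normals $W_i$. By (6),

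$$d_{\rm TV}(P_R,P_{\Gamma_0})+d_{\rm TV}(P_{R'},P_{\Gamma_1})\lesssim d\tau. \tag{9}$$

Since $1-b_ib_j\le\theta_i^2+\theta_j^2$, the second bound of Proposition 1(a) gives, for $|\rho|\le1$,

$$|\gamma_{ij}(b_ib_j\rho)-\gamma_{ij}(\rho)|\lesssim\min\{a_i,a_j\}\sqrt{1-b_ib_j}\lesssim\tau. \tag{10}$$

By (5), it follows that $|g_{ij}(b_ib_j\rho)-b_ib_jg_{ij}(\rho)|\lesssim\tau$. Hence

$$C(\Gamma_1)-C(\Gamma_0)=BAB+N',\qquad \|N'\|_1\lesssim\|N\|_1+d^2\tau. \tag{11}$$

**Step 2: a representation by covariances.** Fix $f$ as in Proposition 2, and let $\Psi(t)$ be its Hessian at $\Gamma_t$. For $i\ne j$, put

$$q_{ij}=\int_0^1g_{ij}'((\Gamma_t)_{ij})\,dt,\qquad \Theta_{ij}(t)=\frac{\Psi_{ij}(t)}{q_{ij}}.$$

Proposition 2 gives

$$\int_0^1|\Theta_{ij}(t)|\,dt\le2. \tag{12}$$

Also $q_{ij}(\Gamma_1-\Gamma_0)_{ij}=(C(\Gamma_1)-C(\Gamma_0))_{ij}$. The heat equation for the normal density therefore yields

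$$\mathbb E_{\Gamma_1}f-\mathbb E_{\Gamma_0}f=\frac12\int_0^1\sum_{i\ne j}\Psi_{ij}(t)(\Gamma_1-\Gamma_0)_{ij}\,dt=\frac12\int_0^1\sum_{i\ne j}\Theta_{ij}(t)(BAB+N')_{ij}\,dt. \tag{13}$$

By (12), the terms involving $N'$ contribute at most $\|N'\|_1$.

**Step 3: choice of the diagonal.** Fix $t$ and suppress it. Put

$$V=\Gamma_t^{1/2}\Lambda,\qquad S_i=1+\sum_{j\ne i}|\Theta_{ij}|,\qquad \bar\gamma_{ij}=q_{ij}-a_ia_j.$$

Let $s_{ij}\in\{-1,1\}$ be the sign of $(\Gamma_{1/2})_{ij}$, with either choice at zero. Set

$$\lambda_{ij}=1-|(\Gamma_{1/2})_{ij}|,\qquad x_{ij}=\frac{u_i}{a_i}-s_{ij}\frac{u_j}{a_j}.$$

The function $t\mapsto1-s_{ij}(\Gamma_t)_{ij}$ is affine and nonnegative on $[0,1]$, and equals $\lambda_{ij}$ at $t=1/2$. Thus

$$|Vx_{ij}|^2=2(1-s_{ij}(\Gamma_t)_{ij})\le4\lambda_{ij}. \tag{14}$$

Consider the symmetric matrix

$$\Theta=\Lambda^{-1}\Psi\Lambda^{-1}+\sum_{i<j}s_{ij}\Theta_{ij}\bar\gamma_{ij}\,x_{ij}x_{ij}^{\mathsf T}.$$

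Its $(i,j)$ entry for $i\ne j$ is $\Theta_{ij}(q_{ij}-\bar\gamma_{ij})/(a_ia_j)=\Theta_{ij}$. So this formula only supplies a diagonal to the coefficients of Step 2.

Proposition 1(b) gives $|\bar\gamma_{ij}|\lambda_{ij}\lesssim1$ and $|\bar\gamma_{ij}|\sqrt{\lambda_{ij}}\lesssim\min\{a_i,a_j\}$. Together with (14) and Proposition 2, these imply

$$\|V\Theta V^{\mathsf T}\|_*\le d+4\sum_{i<j}|\Theta_{ij}\bar\gamma_{ij}|\lambda_{ij}\lesssim\sum_iS_i \tag{15}$$

and

$$|V\Theta u_i|\le\frac{c\sigma_i}{a_i}+\frac2{a_i}\sum_{j\ne i}|\Theta_{ij}\bar\gamma_{ij}|\sqrt{\lambda_{ij}}\lesssim S_i. \tag{16}$$

Inequality (16) bounds the diagonal in two ways. First,

$$V^{\mathsf T}V=B\Lambda R_t\Lambda B+(\tau/K)^2I, \tag{17}$$

so $|\Theta_{ii}|\le(K/\tau)|V\Theta u_i|$. Second, $|Vu_j|=a_j$, so

$$a_i|\Theta_{ii}|\le|V\Theta u_i|+\sum_{j\ne i}a_j|\Theta_{ij}|.$$

Consequently,

$$|\Theta_{ii}|\lesssim S_i\min\{\kappa,1/\tau\}. \tag{18}$$

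**Step 4: the relative error.** Our assumptions on $\delta$ and $N$ imply $(1-t)C+tC(R')+I\succeq(C+I)/2$. With (17), this gives

$$\pm BAB\preceq2\delta(V^{\mathsf T}V+H),\qquad H=B[(1-t)G(R)+tG(R')+I]B.$$

Here $H\succeq0$ and $H_{ii}\lesssim1$.

Stack $V$ above $H^{1/2}$ to form a matrix $L$. Then $BAB=2\delta L^{\mathsf T}ML$ for some $M$ of operator norm at most 1. Hence

$$|{\rm tr}(\Theta BAB)|\le2\delta\Big(\|V\Theta V^{\mathsf T}\|_*+2\|V\Theta H^{1/2}\|_*+\|H^{1/2}\Theta H^{1/2}\|_*\Big).$$

Expanding into rank-one matrices bounds the last two norms by $\sum_i|V\Theta u_i|\sqrt{H_{ii}}$ and $\sum_{i,j}|\Theta_{ij}|\sqrt{H_{ii}H_{jj}}$, respectively. By (15), (16) and (18),

$$|{\rm tr}(\Theta BAB)|\lesssim\delta\min\{\kappa,1/\tau\}\sum_iS_i.$$

Since $BAB$ has zero diagonal, this trace is the corresponding sum in (13). By (12), $\int_0^1\sum_iS_i\,dt\le2d^2$. Taking the supremum over $f$ and using (9) and (11), we obtain

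$$d_{\rm TV}(P_R,P_{R'})\lesssim\|N\|_1+d^2\big(\tau+\delta\min\{\kappa,1/\tau\}\big).$$

Letting $\tau\downarrow0$ gives the bound with $\kappa\delta$. Taking $\tau=\sqrt\delta$ gives the other. □

### 2.4 Marginals that satisfy Condition 1

The next result is a quantile inequality of the kind introduced by Komlós, Major and Tusnády (1975). We include the standard derivation.

**Proposition 3** *Let $L\ge1$. Suppose an integer-valued variable has standard deviation $\sigma\ge1/L$, and that for every $j\ge3$ its $j$th cumulant is at most $(j-2)!\,L^{j-2}\sigma^2$ in absolute value. Then it satisfies Condition 1 with $K=cL^3$.*

*Proof.* Let $Y$ be the centered variable and put $\Delta=\sigma/L$. We use Theorem 2.1 of Döring, Jansen and Schubert (2022). Under our cumulant bound, it states that there are absolute constants $c_0,c_1$ such that, for $0\le x\le c_0\Delta$,

$$\mathbb P(Y\ge\sigma x)=\bar\Phi(x)e^{r_1}(1+r_2),\qquad |r_1|\le c_1x^3/\Delta,\quad |r_2|\le c_1(1+x)/\Delta.$$

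The same statement holds for $-Y$.

Suppose first that $(1+|z|)/\Delta$ is below a sufficiently small absolute constant. The derivative of $-\log\bar\Phi(x)$ is at least $c(1+|x|)$ for $x\ge-1$. So, for $0\le x\le2(1+|z|)$, both tail probabilities lie between the two values $\bar\Phi(x\pm c(1+x^2)/\Delta)$. Inverting gives

$$|h(z)-\sigma z|\le cL(1+z^2). \tag{19}$$

For the remaining $z$, we have $\sigma\le cL(1+|z|)$. The cumulant bound gives $\log\mathbb Ee^{tY}\le\sigma^2t^2$ for $|t|<1/L$. Chernoff's inequality then yields $|h(z)|\le c\sigma(1+|z|)+cL(1+z^2)$. Thus (19) holds for these $z$ too.

It follows that $|a-\sigma|\le cL$ and $|e(z)|\le cL\omega(z)$. Finally, $\mathbb EY^4\le3\sigma^4+2L^2\sigma^2\le5L^4\sigma^4$. By (7) and Hölder's inequality,

$$a\ge\tfrac14\mathbb E|Y|\ge\tfrac14\sigma^3(\mathbb EY^4)^{-1/2}\ge c/L^3.\qquad□$$

The cumulant bound holds for the following families.

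- **Poisson.** All cumulants equal $\sigma^2$, so any $L\ge1$ works.
- **Sums of independent Bernoulli variables, including the binomial.** For one summand, the second derivative of the cumulant generating function is $p(1-p)e^t/(1-p+pe^t)^2$. Its modulus is at most $cp(1-p)$ for complex $|t|\le1$. Cauchy's estimate gives an absolute $L$.
- **Negative binomial.** With shape $s$ and ratio $q$, the $j$th cumulant is $s\sum_{k\ge1}k^{j-1}q^k\le(j-1)!\,sq/(1-q)^j$. So any $L\ge2/(1-q)=2\sigma^2/\mu$ works.

These marginals may be mixed in one vector, with variances of entirely different sizes.

### 2.5 A characterization for log-concave marginals

We first show that closeness to a normal variable is needed, whatever scores are correlated. For an angle $\beta$, let $R^\beta$ be the singular correlation matrix of

$$(Z_1,\ Z_2,\ Z_1\cos\beta+Z_2\sin\beta),$$

where $Z_1,Z_2$ are independent standard normals.

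**Proposition 4** *Let $d=3$, and let the three marginals equal $F$, whose largest probability mass is $m$.*

*(a) Suppose $Z_3-Z_1\cos\beta-Z_2\sin\beta$ has standard deviation $\theta>0$ under $R'$. Then, for every $T>0$,*

$$d_{\rm TV}(P_{R^\beta},P_{R'})\ge1-6\bar\Phi(T)-\frac{3m}{\theta\,\phi(T+1)}.$$

*(b) Let $\psi(X_1)$ be a score of unit variance, and put $s=[1-{\rm Corr}(\psi(X_1),Z_1)^2]^{1/2}$. Consider a sequence of pairs $(F,\psi)$ with $s/m\to\infty$. There are correlation matrices $R,R'$ along this sequence with $d_{\rm TV}(P_R,P_{R'})\to1$, whose score covariance matrices satisfy $\pm(C_\psi'-C_\psi)\preceq\delta C_\psi$ with $\delta\to0$.*

*Proof.* (a) Since $\theta\le2$, we may assume that $w=m/\phi(T+1)<1$. Every interval between consecutive thresholds that meets $[-T,T]$ has length at most $w$.

The box corresponding to a point of the support of $P_{R^\beta}$ meets the plane $z_3=z_1\cos\beta+z_2\sin\beta$. So if $Z\in[-T,T]^3$ and $X$ lies in that support, then $|Z_3-Z_1\cos\beta-Z_2\sin\beta|\le3w$. Under $R'$, this inequality has probability at most $3w/\theta$.

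(b) Take $R=R^{\pi/4}$. Obtain $R'$ by multiplying its entries $(1,3)$ and $(2,3)$, and their transposes, by $\cos\theta$, where $\theta=\sqrt{ms}$. The standard deviation in (a) is then $2\sin(\theta/2)$. Since $\theta/m\to\infty$, the total-variation distance tends to 1.

For $l\ge2$, the $l$th entrywise power of $R$ has smallest eigenvalue at least $1-2^{-1/2}$. Mehler's formula therefore gives $C_\psi\succeq cs^2I$. It also bounds the entries of $C_\psi'-C_\psi$ by $c\theta^2$. Thus we may take $\delta=c\theta^2/s^2=cm/s$. □

A distribution on the integers is *log-concave* if its support is an interval and its masses satisfy $p_k^2\ge p_{k-1}p_{k+1}$. Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 2** *Let $\mathcal F$ be a family of nondegenerate log-concave distributions on the integers. The following are equivalent.*

*(i) For every $d$ and $\epsilon>0$ there is $\delta>0$ such that, for all marginals in $\mathcal F$ and all correlation matrices $R,R'$,*

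$$\pm(C(R')-C(R))\preceq\delta\,C(R)\quad\Longrightarrow\quad d_{\rm TV}(P_R,P_{R'})\le\epsilon.$$

*(ii) Statement (i) holds for $d=3$.*

*(iii) $\sup_{F\in\mathcal F}W_2(F,N(\mu_F,\sigma_F^2))<\infty$.*

*Proof.* The quantile coupling is optimal, so the squared distance in (iii) is $\|e\|_2^2+(\sigma-a)^2$. Since $0\le\sigma-a\le\|e\|_2$, condition (iii) says that $\|e\|_2$ is bounded on $\mathcal F$.

We use the following bounds of Bobkov, Marsiglietti and Melbourne (2022) on the largest mass $m$ of a log-concave distribution:

$$(1+12\sigma^2)^{-1/2}\le m\le2(1+4\sigma^2)^{-1/2}. \tag{20}$$

Clearly (i) implies (ii). Suppose (iii) fails, and take the score $\psi(x)=x/\sigma$. By (20), $s/m=\|e\|_2/(\sigma m)\ge\|e\|_2$, which is unbounded. Proposition 4(b) then contradicts (ii).

Now assume (iii), and take $K\ge2$ with $\|e\|_2\le K$ on $\mathcal F$. By (7), a coordinate with $a_i<1/K$ equals its median with probability at least $1-2/K$. Removing these coordinates changes the total-variation distance by at most $4d/K$. So suppose that all $a_i\ge1/K$.

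The proof of Theorem 1 used the pointwise bound on $e_i$ only in (10) and (16). We replace those two estimates.

For (16), note that $\lambda_{ij}\ge1-b_i\ge\theta_i^2/2$. The first bound of Proposition 1(b) gives $|\bar\gamma_{ij}|\sqrt{\lambda_{ij}}/a_i\lesssim1/\tau$. Hence $|V\Theta u_i|\lesssim S_i/\tau$ and, by (17), $|\Theta_{ii}|\lesssim S_i/\tau^2$.

For (10), let $\ell=\log(\Phi/\bar\Phi)$. Log-concavity makes $p_k/\mathbb P(X\ge k)$ nondecreasing and $p_k/\mathbb P(X\le k)$ nonincreasing. Both ratios are at least $m$ at a mode. Therefore

$$\ell(z_k)-\ell(z_{k-1})\ge\frac{p_k}{\mathbb P(X\le k)}+\frac{p_k}{\mathbb P(X\ge k)}\ge m.$$

Since $|\ell'(z)|\le c(1+|z|)$, counting thresholds and using (20) gives

$$|h(z)-h(z')|\le1+c(1+\sigma)(1+|z|+|z'|)|z-z'|.$$

Suppose $a_i\le a_j$, and let $D=h_i(Z)-h_i(Z')$, where the standard normals $Z,Z'$ have correlation $b=b_ib_j\ge1-2\theta_i^2$. The last display gives $\mathbb ED^4\lesssim1$, and (6) gives $\mathbb E|D|\lesssim\tau$. By Hölder's inequality, $(\mathbb ED^2)^{1/2}\lesssim\tau^{1/3}$. Since $\mathbb ED^2=2\sum_l\alpha_{i,l}^2(1-b^l)$, we obtain

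$$|\gamma_{ij}(b\rho)-\gamma_{ij}(\rho)|\le\sum_{l\ge2}|\alpha_{i,l}\alpha_{j,l}|(1-b^l)\le\|e_j\|_2(\mathbb ED^2)^{1/2}\lesssim\tau^{1/3}.$$

With these replacements, the proof of Theorem 1 gives $d_{\rm TV}(P_R,P_{R'})\lesssim d^2(\tau^{1/3}+\delta/\tau^2)$. Choose $K$ large, then $\tau$ small, and then $\delta$ small. This proves (i). □

## 3 Solution methods

Theorem 1 suggests searching for a correlation matrix whose induced covariance is relatively close to a target. This constraint is nonlinear in the correlation matrix. We show that replacing each graph of $g_{ij}$ by the convex hull of its relevant part loses little.

In counting work, an arithmetic operation, a standard normal variate and an evaluation of $F_i^{-1}\circ\Phi$ each cost one unit. These are the operations already needed to sample from (1).

### 3.1 Given marginals

We are given marginals satisfying Condition 1, together with their means, their variances and $K$. We are also given a target $T\succeq0$ and a tolerance $0<\delta\le1/4$. The diagonal of $T$ need not equal the variances. Put $\eta=\delta/(dK^{c_0})$, with $c_0$ a sufficiently large absolute constant.

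**Method CM: covariance matching by convex relaxation.**

1. Compute positive numbers $\tilde a_i$ and piecewise linear functions $\tilde\gamma_{ij}$ such that $|\tilde a_i^2-a_i^2|\le\eta$ and $\sup_\rho|\tilde\gamma_{ij}(\rho)-\gamma_{ij}(\rho)|\le\eta$. Put $\tilde g_{ij}(\rho)=\tilde a_i\tilde a_j\rho+\tilde\gamma_{ij}(\rho)$.

2. Let $Q$ denote a symmetric matrix with $Q_{ii}=\sigma_i^2$. For each pair $i<j$, let $I_{ij}$ be the interval of values of $Q_{ij}$ that satisfy
$$|x^{\mathsf T}(Q-T)x|\le2\delta\,x^{\mathsf T}(T+I)x\quad\text{for both vectors }x=u_i/\tilde a_i\pm u_j/\tilde a_j.$$
Form the polygon
$$\mathcal P_{ij}={\rm conv}\{(\rho,y):|\rho|\le1,\ y\in I_{ij},\ |y-\tilde g_{ij}(\rho)|\le3\eta\}.$$

3. Find such a matrix $Q$ and a correlation matrix $\hat R$ with
$$\pm(Q-T)\preceq2\delta(T+I),\qquad(\hat R_{ij},Q_{ij})\in\mathcal P_{ij}\quad(i<j).$$
Return $\hat R$.

**Theorem 3** *Assume Condition 1, and suppose that $\pm(C(R)-T)\preceq\delta(T+I)$ for some correlation matrix $R$. With probability at least $0.99$, Method CM returns a correlation matrix $\hat R$ such that*

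$$d_{\rm TV}(P_R,P_{\hat R})\lesssim d^2\min\{\kappa\delta,\sqrt\delta\}.$$

*The work is polynomial in $d$, $K$, $1/\delta$ and $\log(2+\max_i\sigma_i)$.*

*Proof.* **Implementation of step 1.** Let $\tilde e_i(z)=h_i(z)-\sigma_iz$ and $\nu_i=\mathbb E[Z_i\tilde e_i(Z_i)]$. Then $\|\tilde e_i\|_4\lesssim1$, and

$$\gamma_{ij}(\rho)=\mathbb E_\rho[\tilde e_i(Z_i)\tilde e_j(Z_j)]-\nu_i\nu_j\rho,\qquad a_i^2=\sigma_i^2-\gamma_{ii}(1).$$

All the expectations involved have Monte Carlo estimators of variance $\lesssim1$.

By Proposition 1(a), $|\gamma_{ij}'|\lesssim\min\{(1-|\rho|)^{-1},\sigma_i(1-|\rho|)^{-1/2}\}$. This known bound has integral at most $c\log(2+\sigma_i)$. So a grid of $\lesssim\eta^{-1}\log(2+\sigma_i)$ points suffices for interpolation. Chebyshev's inequality and a union bound complete step 1 with the stated probability and work. Assume from now on that it succeeds.

For a correlation matrix $S$, let $\tilde C(S)$ have diagonal entries $\sigma_i^2$ and off-diagonal entries $\tilde g_{ij}(S_{ij})$. Put $\tilde\Lambda={\rm diag}(\tilde a_i)$. Then $\tilde C(S)-C(S)$ equals $\tilde\Lambda S\tilde\Lambda-\Lambda S\Lambda$ plus a matrix with entries bounded by $\eta$.

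We have $|\tilde a_i-a_i|\le\eta/a_i\le K\eta$ and $S\preceq dI$. The Cauchy–Schwarz inequality and the choice of $\eta$ therefore give

$$\pm(\tilde C(S)-C(S))\preceq\tfrac14\delta\,(C(S)+I). \tag{21}$$

**Feasibility.** By (21), the pair $(R,\tilde C(R))$ satisfies the matrix inequalities of step 3 with $3\delta/2$ in place of $2\delta$. Those inequalities imply the conditions $Q_{ij}\in I_{ij}$.

Proposition 1(a) gives $|\gamma_{ij}(u)-\gamma_{ij}(v)|\lesssim\sigma_i|u-v|^{1/2}$. So there is a radius $\zeta$, inverse polynomial in $d,K,1/\delta$ and $\max_i\sigma_i$, with the following property. Any pair $(S,Q)$ within $\zeta$ of $(R,\tilde C(R))$, entry by entry, is feasible when $S$ is a correlation matrix.

Moving $R$ slightly toward $I$ shows that the feasible set contains a ball of radius $c\zeta/d$ in the off-diagonal variables. It is also contained in a ball of radius polynomial in the same quantities. The ellipsoid method finds a feasible point within the stated work (Grötschel et al., 1988).

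**Error of the relaxation.** Define $N=\tilde C(\hat R)-Q$. We claim that

$$|N_{ij}|\lesssim\min\{\kappa\delta,\sqrt\delta\}. \tag{22}$$

Fix a pair, drop its subscripts, and put

$$\rho=R_{ij},\quad a=\min\{a_i,a_j\},\quad r=\frac{a_ia_j}{a^2},\quad v=a^2(1-|\rho|),\quad b=r(1+v).$$

Choose the sign in step 2 opposite to that of $\rho$. Since $T+I\preceq2(C(R)+I)$, the resulting vector satisfies $x^{\mathsf T}(T+I)x\lesssim1-|\rho|+a^{-2}$. Thus $I_{ij}$ has length $\lesssim\delta b$. It contains $\tilde g(\rho)$, and $\sup|\tilde g-g|\lesssim\eta r\le\delta b$.

Let $J$ be the projection of $\mathcal P_{ij}$ on its first coordinate. Since $g$ is increasing,

$$|g(u)-g(\rho)|\lesssim\delta b\qquad(u\in J). \tag{23}$$

In particular, $|N_{ij}|\lesssim\delta b$.

For a second bound, put $\Omega=\sup_{u\in J}|\gamma(u)-\gamma(\rho)|$. The points generating $\mathcal P_{ij}$ lie in the strip

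$$|y-\tilde a_i\tilde a_ju-\gamma(\rho)|\le\Omega+4\eta.$$

The strip is convex, and it also contains the graph of $\tilde g$ over $J$. Hence

$$|N_{ij}|\lesssim\min\{\delta b,\ \Omega+\eta\}. \tag{24}$$

For $u\in J$, put $t=a^2|u-\rho|/(1+v)$ and $D=|\gamma(u)-\gamma(\rho)|$. Since $a_ia_j|u-\rho|=bt$, (5) and (23) give

$$t\lesssim\delta+D/b.$$

If $v\ge1$, then $|u-\rho|\le2t(1-|\rho|)$. The first bound of Proposition 1(a) and the boundedness of $\gamma$ give $D\lesssim\min\{t,1\}$. If $v<1$, the second bound gives $D\lesssim a|u-\rho|^{1/2}\lesssim\sqrt t$.

In both cases $D^2\lesssim\delta+D/b$, so $\Omega\lesssim\sqrt\delta+1/b$. By (24), $|N_{ij}|\lesssim\sqrt\delta$.

For the other half of (22), suppose that $v\ge K^{c_1}$, with $c_1$ a sufficiently large absolute constant. Then $D\lesssim t\lesssim\delta+D/b$ and $b\ge v$ force $D\lesssim\delta$. If instead $v<K^{c_1}$, then $\delta b\lesssim\kappa\delta$. In either case, (24) completes the proof of (22).

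**Conclusion.** By (22), we may assume $\|N\|_1\le1$, since otherwise the theorem is trivial. Then $\tilde C(\hat R)=Q+N$ and (21) imply $C(\hat R)+I\preceq c(C(R)+I)$. Therefore the matrix

$$A=[C(\hat R)-\tilde C(\hat R)]+[Q-C(R)]$$

satisfies $\pm A\preceq c\delta(C(R)+I)$. Since $C(\hat R)-C(R)=A+N$, Theorem 1 and (22) finish the proof. □

**Corollary 1** *Assume that the given marginals satisfy Condition 1, and let $0<\epsilon<1$. For every correlation matrix $R$, a sample of*

$$n=\Big\lceil K^c\min\Big\{\frac{\kappa^2d^6}{\epsilon^2},\ \frac{d^{10}}{\epsilon^4}\Big\}\Big\rceil$$

*independent observations from $P_R$ suffices for Method CM to attain $d_{\rm TV}(P_R,P_{\hat R})\le\epsilon$ with probability at least $0.95$.*

*Proof.* Let $T$ be the sample covariance matrix about the known means, and put $C=C(R)$. The vector $\xi=(C+I)^{-1/2}(X-\mu)$ is the sum of a normal vector with covariance at most $I$ and a contraction of the residual vector. Thus $\mathbb E|\xi|^4\lesssim d^2$.

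The expected squared Frobenius norm of $(C+I)^{-1/2}(T-C)(C+I)^{-1/2}$ is at most $\mathbb E|\xi|^4/n$. By Markov's inequality, the hypothesis of Theorem 3 holds with probability at least $0.99$ for $\delta=K^cd/\sqrt n$. Substitute this value in Theorem 3. □

### 3.2 Poisson marginals with unknown means

For a count with mean $\mu$, the sample mean has an error of order $\sqrt{\mu/n}$, which may be many counts. This does little harm, because the large part of the vector of errors lies in the directions of large variance. Write $P_{\mu,R}$ for model (1) with Poisson marginals of means $\mu_1,\dots,\mu_d$.

**Theorem 4** *Let $0<\epsilon<1/2$. There is a method with the following property for all positive means $\mu$ and all correlation matrices $R$. Given $(d/\epsilon)^c$ independent observations from $P_{\mu,R}$, it returns $\hat\mu$ and $\hat R$ such that*

$$d_{\rm TV}(P_{\mu,R},P_{\hat\mu,\hat R})\le\epsilon$$

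*with probability at least $0.9$. On this event of success, the work is polynomial in $d$, $1/\epsilon$ and $\log(2+\max_i\mu_i)$.*

*Proof.* Let $\hat\mu$ be the mean of the first $n_0$ observations. Put $w=\hat\mu-\mu$ and $\eta=10\sqrt{d/n_0}$. Markov's inequality for the squared Mahalanobis norm shows that, with probability at least $0.99$,

$$|x\cdot w|\le\eta\,(x^{\mathsf T}C(R)x)^{1/2}\quad\text{for all }x. \tag{25}$$

Condition on these observations, and assume (25).

Put $\mu_0=\epsilon/(20d)$, and take $n_0$ so large that $\eta^2\le\mu_0/8$. If $\hat\mu_i<\mu_0$, then $\mu_i<2\mu_0$. We fit such coordinates as independent. They are zero with high probability under both laws, so this costs at most $3d\mu_0$ in total variation.

For the other coordinates, both $\mu_i$ and $\hat\mu_i$ are at least $\mu_0/2$. Restrict attention to them. By Proposition 3, all Poisson laws with mean at least $\mu_0/2$ satisfy Condition 1 with $K=(d/\epsilon)^c$. We show that

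$$d_{\rm TV}(P_{\mu,R},P_{\hat\mu,R})\lesssim d\sqrt\eta. \tag{26}$$

Let $a_i$ and $\sigma_i$ refer to the true means. Along the path $\mu+tw$, $0\le t\le1$, each standard deviation changes by at most $\eta$. So the slopes satisfy $|a_i(t)-a_i|\lesssim1$. Replace $R$ by its smoothed version $\Gamma$ from Step 1 of Theorem 1. By (6), this costs $\lesssim d\tau$ at both ends of the path.

A Poisson variable with mean $\lambda$ and masses $p_k$ satisfies

$$\lambda p_k=\mathbb E[(X-\lambda)\mathbf 1\{X>k\}]=a\phi(z_k)+\mathbb E[e(Z)\mathbf 1\{Z>z_k\}].$$

Since $e$ has mean zero, the last term can be evaluated over the smaller tail. Its absolute value is $\lesssim\omega(z_k)\phi(z_k)$. Using (3) and $|\lambda-a^2|\lesssim1$, we find that at every point of the path,

$$\sum_k\big|p_{i,k}-\phi(z_{i,k})/a_i\big|\lesssim1/\sigma_i. \tag{27}$$

The derivative of the Poisson distribution function at $k$ with respect to the mean is $-p_k$. Hence, with $f$ and $U$ as in Proposition 2,

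$$\frac d{dt}\mathbb Ef(X)=\sum_iw_i\sum_kp_{i,k}\,\mathbb E[D_{i,k}f\mid Z_i=z_{i,k}].$$

Put $x=\Lambda^{-1}\nabla U(0)$. By (8), (25) and (27), this derivative differs from $x\cdot w$ by $\lesssim d\eta$.

We have $|\Gamma^{1/2}\Lambda x|=|\mathbb E[f(X)\Gamma^{-1/2}Z]|\le1$. By (17), $|x|\lesssim1/\tau$. Each true centered count differs from $a_i$ times its smoothed latent variable by $\lesssim1$ in mean square. Therefore $(x^{\mathsf T}C(R)x)^{1/2}\lesssim\sqrt d/\tau$.

By (25), the derivative is $\lesssim d\eta/\tau$ in absolute value. Integrating over $t$ and taking $\tau=\sqrt\eta$ proves (26).

Now apply Corollary 1 to $n_1$ fresh observations, with accuracy $\epsilon/2$ and Poisson marginals of means $\hat\mu_i$. Here $n_1$ is polynomial in $d/\epsilon$. Choose $n_0$, also polynomial in $d/\epsilon$, so that the distance in (26) is at most $\epsilon/(100n_1)$.

The fresh sample is then within total variation $0.01$ of a sample from $P_{\hat\mu,R}$, to which Corollary 1 applies. The errors sum to less than $\epsilon$, and the failure probabilities sum to at most $0.07$. □

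## 4 Examples

**The modulus in Theorem 1 is sharp.** Let $X_1\sim{\rm Bin}(M,1/2)$ with $M$ odd, and let $X_2\sim{\rm Bin}(1,1/2)$. Condition 1 holds with an absolute $K$, and $\kappa=\sqrt M$. Compare the latent correlations $1$ and $\cos\theta$, where $0<\theta\le1$.

The event $\{X_2\ne\mathbf 1\{X_1>M/2\}\}$ has probabilities $0$ and $\theta/\pi$, respectively. By (5) and Proposition 1(a), the two covariances differ by at most $c(\kappa\theta^2+\theta)$. Also $C+I\succeq c\,{\rm diag}(\kappa^2,1)$. The hypothesis of Theorem 1 therefore holds with $N=0$ and relative error $c(\theta^2+\theta/\kappa)$.

Given $\delta\le1$, choose $\theta$ to be a small constant times $\min\{\kappa\delta,\sqrt\delta\}$. The relative error is then at most $\delta$, while

$$d_{\rm TV}(P_R,P_{R'})\ge c\min\{\kappa\delta,\sqrt\delta\}.$$

**Rank correlations do not suffice.** Let $d=3$, and let the marginals be equal, with largest mass $m$. The rank score $F(X_1)$ differs from $\Phi(Z_1)$ by at most $m$. So the quantity $s$ in Proposition 4(b) tends to $(1-3/\pi)^{1/2}>0$ as $m\to0$. Two models can therefore have rank-correlation matrices with vanishing relative difference and total-variation distance tending to 1.

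There is a corresponding lower bound on the sample size.

**Proposition 5** *Let $d=3$, with equal marginals whose largest mass $m$ is below a sufficiently small absolute constant. Consider a possibly randomized estimator that knows the marginals and sees only the sample rank-correlation matrix of $n$ observations. Ties may be given their largest or their average rank. Suppose that, for every $R$, its output is within total variation $0.4$ of $P_R$ with probability at least $2/3$. Then $n\ge c\,m^{-1/27}$.*

*Proof.* By Proposition 4(a), there are $M\ge c/m$ angles $\beta$ whose laws $P_{R^\beta}$ are pairwise at distance at least $0.9$. The estimator thus identifies the angle with probability at least $2/3$.

The sample rank-correlation matrix is determined by three sums of ranks and six sums of products of ranks. Each is a multiple of $1/4$ in $[0,n^3]$. So the matrix takes at most $(4n^3+1)^9$ values.

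Each value contributes at most 1 to the sum, over all angles, of the probabilities of correct identification. Hence $2M/3\le(4n^3+1)^9$. □

For Poisson marginals, $m$ is of order $\mu^{-1/2}$. Any method based only on rank correlations therefore needs a sample size that grows as a power of the mean. The sample size in Theorem 4 does not depend on the mean.

## 5 Conclusion

For log-concave discrete marginals, relative accuracy of the covariance matrix controls the whole normal-copula law exactly when the marginals stay within a bounded number of counts of normal variables in mean square. Under the pointwise Condition 1, we obtained the sharp modulus and a matching method that attains it. For Poisson marginals, this gives a fitting method whose sample size depends neither on the means nor on the conditioning of the latent matrix.

Rank correlation is often preferred as a measure of dependence, and our results do not contradict the reasons for that preference. They show that when the goal is to reproduce the joint law of large, nearly collinear counts, covariances retain information that rank correlations lose.

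Some questions remain open. We did not optimize the powers of $d$ and $K$, and the fitting guarantees assume that the data follow the model. Unknown marginal parameters were treated only for the Poisson family. Finally, Theorem 2 shows that covariance matching has no uniform guarantee for geometric or discrete uniform marginals of growing variance. We do not settle whether other statistics give an efficient fit for those families.
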